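# On the Scalability of Split and Cascaded LISP Map-Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A LISP site with several map-caches can spread its lookups over them, chain them, or do both. We ask how large a single cache such a network can replace when the caches run LRU, every cache that misses stores the reply, and a lookup is routed without regard to its destination. For independent references with Generalized Zipf popularity over an unbounded set of prefixes, we prove that the best miss rate of caches of sizes $k_1,\dots,k_M$ is, up to constant factors, that of one cache of size $K$, where
$$K(K+1)=\sum_v k_v(k_v+1).$$
Capacities therefore add in squares. No controller beats this order, even if it knows the popularity and all cache contents, and a cascade whose caches are skipped at random attains it. For $n$ equally popular prefixes the hit rate is at most $K/n$, and this bound is sharp. For a Zipf tail of exponent above 1 we find the best constant in the lower bound, which one-entry caches attain asymptotically.

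## 1 Introduction

The Locator/ID Separation Protocol (LISP) [2] keeps core routing tables small at the price of a cache in every edge router. Coras, Domingo-Pascual and Cabellos-Aparicio [1] modeled it as a least recently used (LRU) cache under Generalized Zipf (GZipf) popularity. They concluded that, while popularity stays fixed, the size needed for a given miss rate does not grow with the site. They also drew two consequences for sites with several routers. Dividing the traffic among caches leaves the miss rate unchanged, and signaling is proportional to the number of users in the absence of cascades or hierarchies.

Neither splitting nor cascading need make any use of the added memory. With one-entry caches, for instance, a random split has the miss rate of a single entry. So does a plain cascade, since all its caches hold the same prefix. But the two operations can be combined, by sending different lookups through different sequences of caches. So we ask: *how much cache can a site build out of small caches by splitting and cascading alone?*

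We answer this for LRU caches that store every reply, under routing that may depend on the whole past but not on the current destination. Let $K$ be as in the abstract, and let $\tau(x)$ be the total popularity of the prefixes of rank above $x$. For independent GZipf references, the optimal miss rate is $\Theta(\tau(K))$ (Theorem 2). Thus $M$ caches of size $k$ are worth one of size about $k\sqrt M$.

A very simple network attains this order. It queries the largest cache first, and then each other cache $v$ with probability $k_v/K$. Its guarantee extends to arbitrarily correlated traffic whose miss curve is bounded by a power law (Theorem 1). We also obtain sharp constants for independent references with uniform popularity (Theorem 3) and with a Zipf tail (Theorem 4).

Section 2 recalls the relevant parts of LISP. Section 3 sets up the model and derives the scaling law, and Section 4 derives the sharp constants. Section 5 reviews related work and Section 6 concludes.

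## 2 LISP Background

Before it tunnels a packet, a LISP ingress router needs a mapping from the destination's identifier prefix to a locator. It looks in its map-cache first. On a miss it sends a Map-Request and stores the reply. In a cascade the request goes to another cache, which behaves in the same way, and only requests that miss everywhere reach the mapping system.

The prefix covering an address is learned from the mapping itself, so it is natural to study splitters that do not use it. Examples are splitting by source, by round robin and at random. A site could instead hash the leading address bits, or modify its caches to discard some replies. Both options lie outside our model, and our lower bounds measure the cost of doing without them. We ignore timeouts, lookup delays and processing limits.

## 3 Cache Network Model

We first state our assumptions and then measure the damage that a lookup does to the caches it visits. After that we construct a good network and show that its miss rate has the optimal order.

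### 3.1 Caches, Routes and Traffic

There are $M$ initially empty caches of sizes $k_1\ge\dots\ge k_M\ge1$. Define $Q$ and the real number $K\ge k_1$ by
$$Q=\sum_v\frac{k_v(k_v+1)}2=\frac{K(K+1)}2 .$$
Traffic is a string of references $r_1,r_2,\dots$ to prefixes.

**Assumption 1.** *Each reference has a route, which is an ordered list of distinct caches. It visits them in order and stops at the first that holds its prefix. Every visited cache treats it as an ordinary LRU request.*

A reference *misses* if no cache on its route holds its prefix. The miss rate is
$$m=\limsup_{T\to\infty}\frac1T\,\mathbb E[\text{misses among } r_1,\dots,r_T].$$

Let $p_1\ge p_2\ge\cdots$ be the popularity distribution and put $\tau(x)=\sum_{i>x}p_i$. The next assumption combines the independent reference model with routing that is blind to the destination.

**Assumption 2.** *Given the route of $r_t$ and all earlier references and routes, $r_t=i$ with probability $p_i$.*

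We call this conditioning information *the past*. The assumption covers cascades, trees and blind splitters. It also covers a central controller that inspects every cache before choosing a route. We write $m_{\rm opt}$ for the infimum of $m$ over all such routings.

From the GZipf law we need only that its tail does not fall too fast.

**Assumption 3.** *For some $\beta>0$, $\tau(2h+1)\ge2^{-\beta}\tau(h)$ for all integers $h\ge0$.*

Since $\tau(2h+1)=\sum_{i>h}(p_{2i}+p_{2i+1})$, this holds whenever $p_{2i+1}/p_i$ is bounded below. In particular it holds for power-law regimes joined continuously, with $\beta$ depending only on the largest exponent. Iterating the assumption gives
$$\tau(h)\le\Big(\frac{2(x+1)}{h+1}\Big)^{\beta}\tau(x)\qquad\text{for integers }0\le h\le x. \tag{1}$$

### 3.2 The Wear Caused by a Lookup

Give the entry in position $j$ of a cache of size $k$ the *credit* $k+1-j$, where position 1 is the most recent. Let $L_i(t)$ be the total credit of the copies of prefix $i$ just before $r_t$. Then $\sum_iL_i(t)\le Q$.

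Read the caches on the route of $r_t$ in order, each from its most recent entry down. List the distinct prefixes as they first appear: $i_1,\dots,i_{c_t}$. We say that $r_t$ *wears* $i_l$ if $r_t\notin\{i_1,\dots,i_l\}$. In that case the reference reaches the cache with the first copy of $i_l$, and either misses there or hits below that copy. The copy moves down one position or is evicted. Only the referenced prefix can gain credit, so we have:

**Lemma 1.** *If $i\ne r_t$, then $L_i(t+1)\le L_i(t)-\mathbf 1\{r_t\text{ wears }i\}$.*

Under Assumption 2, the probability that $i_l$ is worn and the probability of a miss are, given the past,
$$w_l=1-\sum_{j\le l}p_{i_j},\qquad \mu_t=1-\sum_{j\le c_t}p_{i_j}.$$

Credit spent on a prefix has occupied memory since that prefix was last referenced, so we weight wear by age. The *age* $A_i(t)\ge1$ is the time since the last reference to $i$ before $t$, or $\infty$ if there is none. Suppose $p_1<1$ and put
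$$g_i(a)=\frac{(1-p_i)^{-a}-1}{p_i}\ge a,\qquad W_t=\sum_{l\le c_t}g_{i_l}\big(A_{i_l}(t)\big)\,w_l .$$

Consider the potential $\Psi_t=\sum_iL_i(t)\,g_i(A_i(t)-1)$, summed over the stored prefixes. We have $g_i(0)=0$ and $(1-p_i)g_i(a)=g_i(a-1)+1$. Lemma 1 therefore gives
$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Psi_t+\sum_iL_i(t)-W_t\le\Psi_t+Q-W_t .$$
Each $\Psi_t$ is bounded and nonnegative, and $\Psi_1=0$. Summing over $t$ yields:

**Lemma 2.** *Under Assumptions 1 and 2, with $p_1<1$, we have $\sum_{t\le T}\mathbb EW_t\le QT$ for every $T$.*

### 3.3 A Cascade with Random Skips

Put $q_v=k_v/K\le1$. Since $K^2\le2\sum_vk_v^2$, we have $\sum_vq_v^2\ge1/2$. In the *skipping cascade*, every route starts with cache 1. It then includes each of the caches $v=2,\dots,M$, in this order, independently with probability $q_v$.

In this subsection the reference string is arbitrary, provided that it is independent of these coin flips. We compare the cascade with *benchmark* caches. A benchmark of size $h$ may follow any policy, even an offline one, but can load a prefix only when it misses on it. If it misses $X$ times in an interval, then
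$$\text{the interval contains at most } h+X \text{ distinct prefixes.} \tag{2}$$
We suppose that, for some $\omega,\beta>0$, there are benchmarks with miss rates
$$m^*(h)\le\omega\Big(\frac K{h+1}\Big)^{\beta}\qquad\text{for all integers }0\le h\le K/2. \tag{3}$$
Let $m_v$ be the miss rate of the network formed by the first $v$ caches. We may suppose that every $m_v$ is positive.

**The first cache.** We use the phase argument of Sleator and Tarjan [3]. Feed an LRU cache of size $k$ any substring of an interval, and cut the substring greedily into phases with $k$ distinct prefixes. LRU misses at most $k$ times per phase. By (2), a benchmark of size $\lfloor k/2\rfloor$ misses at least $k/2$ times during each complete phase. Hence, from any initial state,
$$\text{LRU misses}\le k+2X. \tag{4}$$
In particular $m_1\le2^{1+\beta}\omega q_1^{-\beta}$.

**Each further cache.** Fix $v\ge2$ and an integer $J\ge1$. Condition on the references up to time $T$ and on the coins of the earlier caches. This determines the $R$ references that those caches leave unresolved. Cut them into blocks of $\lceil K/2\rceil$.

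Call such a reference *repeated* if its prefix occurs at least $J$ times earlier in its block. It hits at $v$ whenever three independent events occur:

- it visits $v$;
- one of those earlier occurrences visited $v$;
- fewer than $k_v$ of the earlier references to other prefixes in its block visited $v$.

The last event has probability at least $1/2$, by Markov's inequality. A repeated reference therefore hits with probability at least
$$\frac{q_v}2\big(1-(1-q_v)^J\big)\ge\frac{q_v}4\min(1,q_vJ)=:\rho .$$

Take $h=\lfloor K/(8J)\rfloor$, and let $X$ count the misses of the benchmark of size $h$ up to time $T$. Applying (2) to each block shows that the number of references that are not repeated is at most
$$J\big(X+h(2R/K+1)\big)\le JX+R/4+Jh .$$
By (3), $m^*(h)\le\omega(8J)^\beta$. Taking expectations and letting $T\to\infty$, we get
$$m_v\le\Big(1-\frac{3\rho}4\Big)m_{v-1}+\rho\,8^\beta\omega J^{1+\beta}. \tag{5}$$

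**Adding the contributions.** Put $y_v=(4\cdot8^\beta\omega/m_v)^{1/(1+\beta)}$. This sequence is nondecreasing, and the bound on $m_1$ gives $y_1\ge q_1$.

Suppose $y=y_{v-1}\le1$, and choose $J=\lfloor1/y\rfloor\ge1/(2y)$. The last term of (5) is then at most $\rho\,m_{v-1}/4$, so $m_v\le(1-\rho/2)m_{v-1}$. Since $y\ge q_v$, we also have $\rho\ge q_v^2/(8y)$. Consequently
$$y_v\ge y\Big(1+\frac{\rho}{2(1+\beta)}\Big)\ge y_{v-1}+\frac{q_v^2}{16(1+\beta)} .$$
Either some $y_v$ exceeds 1, or we can sum these inequalities and use $y_1\ge q_1^2$. In both cases $y_M\ge1/(32(1+\beta))$. This proves:

**Theorem 1.** *Under Assumption 1, for any reference string that satisfies (3) and is independent of the coins, the skipping cascade has miss rate*
$$m\le4\cdot8^\beta\big(32(1+\beta)\big)^{1+\beta}\,\omega .$$

### 3.4 Network Performance Analysis

We now impose all three assumptions. The benchmark that admits only the $h$ most popular prefixes has miss rate $\tau(h)$. By (1), condition (3) holds with $\omega=4^\beta\tau(K)$. So the skipping cascade has miss rate $O(\tau(K))$.

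For the converse, consider any routing. Put $h=\lceil2^{\beta+1}K\rceil$ and $a=\lfloor h/\tau(h)\rfloor$. Among the at most $a$ references immediately before $t$, the expected number with rank above $h$ is at most $h$. So with probability at least $1/2$, at most $3h$ prefixes have age at most $a$.

Suppose this happens and $c_t\ge4h$. Then at least $h$ of the first $4h$ listed prefixes have age above $h/\tau(h)$. Each of them has $w_l\ge\tau(4h)\ge4^{-\beta}\tau(h)$. Hence
$$W_t\ge4^{-\beta}h^2\ge4K^2\ge4Q .$$
By Lemma 2, the probability that $W_t\ge4Q$, averaged over $t\le T$, is at most $1/4$. The average probability that $c_t<4h$ is therefore at least $1/4$. On that event $\mu_t\ge\tau(4h)$, so $m\ge\tau(4h)/4$. By (1), this is at least a constant multiple of $\tau(K)$. We have obtained our main result.

**Theorem 2.** *Under Assumptions 1–3 there are constants $0<b_\beta<b'_\beta$, depending only on $\beta$, such that for any number of caches of any sizes*
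$$b_\beta\,\tau(K)\le m_{\rm opt}\le b'_\beta\,\tau(K).$$
*The skipping cascade satisfies the upper bound.*

The proof uses Assumption 3 only for $h$ up to a constant multiple of $K$. It therefore also covers a finite prefix space that satisfies the assumption in that range.

### 3.5 Discussion of Asymptotic Performance and Impact

The best static cache of size $\lfloor K\rfloor$ has miss rate $\tau(K)$. By (1) and (4), an LRU cache of that size is within a constant factor of it. Theorem 2 thus identifies $K$, up to constants, as the effective size of the network. For a hundred caches of $10^4$ entries, $K$ is about $10^5$, a tenth of the installed memory.

Coordination can improve only the constant. The skipping cascade keeps no routing state and needs no knowledge of the popularity. By the Cauchy–Schwarz inequality, its routes have mean length at most $1+\sqrt M$.

Finally, we can return to signaling. Let a site have $M$ users, each sending references at unit rate and contributing one cache of fixed size $k$. If $p_i\sim\Omega i^{-\alpha}$ with $\alpha>1$, the least possible rate of Map-Requests leaving the site is
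$$\Theta\big(M\,\tau(k\sqrt M)\big)=\Theta\big(k^{1-\alpha}M^{(3-\alpha)/2}\big).$$
This is always sublinear in the number of users, and it stays bounded exactly when $\alpha\ge3$. If the same memory formed a single cache, the threshold would be $\alpha\ge2$.

## 4 Sharp Constants

In this section we show that $K$ also governs the leading constants, first for uniform popularity and then for a Zipf tail. Assumptions 1 and 2 remain in force.

### 4.1 Uniform Popularity

Let there be $n\ge2$ equally popular prefixes.

**The bound.** Order the prefixes by recency, starting from an arbitrary order, and call the position of a prefix its *depth*. Let $\Phi_j(t)$ be the total credit of the prefixes of depth greater than $j$.

Fix $1\le j<n$, and let $S$ be the set of the $n-j+1$ prefixes of depth at least $j$. If $r_t\notin S$, then $\Phi_j$ does not increase. If $r_t\in S$, the prefixes of depth greater than $j$ become $S\setminus\{r_t\}$.

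Consider a pair in $S$ with at least one listed member. A reference to one of the two wears the other, namely the one listed first. The number of such pairs is at least
$$V_j(c_t),\qquad\text{where } V_j(c)=\Big[\tbinom{n-j+1}2-\tbinom{n-c}2\Big]^+ .$$
Summing Lemma 1 over the $n$ possible references gives
$$n\,\mathbb E[\Phi_j(t+1)\mid\text{past}]\le(j-1)\Phi_j(t)+(n-j)\Phi_{j-1}(t)-V_j(c_t).$$

Let a bar denote expectation averaged over $t\le T$. Up to errors $O(1/T)$,
$$\frac{\overline{\Phi_j}}{n-j}+\frac{\overline{V_j}}{(n-j+1)(n-j)}\le\frac{\overline{\Phi_{j-1}}}{n-j+1}.$$
These inequalities telescope to
$$\overline{\Phi_{n-1}}+\sum_{j=1}^{n-1}\frac{\overline{V_j}}{(n-j+1)(n-j)}\le\frac Qn+O(1/T). \tag{6}$$

For $c<n$,
$$\sum_{j=1}^{n-1}\frac{V_j(c)}{(n-j+1)(n-j)}=\frac c2-\binom{n-c}2\Big(\frac1{n-c}-\frac1n\Big)=\frac{c(c+1)}{2n}.$$
For $c=n$ the sum is $(n-1)/2$. In that case every prefix is stored, so $\Phi_{n-1}\ge1$ supplies the missing unit. Thus (6) gives $\overline{c(c+1)}\le K(K+1)+O(1/T)$. By Jensen's inequality $\overline c\le K+o(1)$, and the average hit probability is $\overline c/n$.

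**One-entry caches.** Let $K$ be an integer, and take $K(K+1)/2$ caches of size 1. We maintain the invariant that the prefix of depth $j\le K$ occupies exactly $K+1-j$ caches. Empty caches are regarded as holding dummy prefixes. The route visits one copy of each of these prefixes, in order of depth.

A hit at depth $j$ overwrites one copy of each of the $j-1$ more recent prefixes. The referenced prefix then has $K$ copies. A miss overwrites one copy of each of the $K$ prefixes. Both preserve the invariant, so on every string this network has exactly the misses of an LRU cache of size $K$.

**Larger caches.** A Steiner system $S(2,k+1,K+1)$ is a family of blocks of size $k+1$ on $K+1$ points, with every pair of points in exactly one block. It has $K(K+1)/(k(k+1))$ blocks. By Wilson's theorem [4], for fixed $k$ one exists for every sufficiently large $K$ with $k\mid K$ and $k(k+1)\mid K(K+1)$.

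Take one cache of size $k$ per block, and route $r_t$ through the blocks containing $t\bmod(K+1)$. Suppose $r_s$ misses and $s<t\le s+K$. The two routes share a cache, and at most $k-1$ references between them can visit it. That cache still holds $r_s$ at time $t$. So the misses among the $K$ references before $t$ have distinct prefixes, all of them on the route of $r_t$. Averaging gives $1-m\ge Km/n$. In summary:

**Theorem 3.** *Under Assumptions 1 and 2, with $n$ equally popular prefixes, every network has hit rate $1-m\le K/n$. For integers $K\le n$, equality is attained by $K(K+1)/2$ one-entry caches. Whenever $S(2,k+1,K+1)$ exists, caches of size $k$ with periodic routes have hit rate at least $K/(n+K)$, which matches the bound as $n/K\to\infty$.*

### 4.2 A Lower Bound for Zipf Tails

Let $p_i\sim\Omega i^{-\alpha}$ with $\alpha>1$. All limits below are taken as $K\to\infty$. We use the time scale $\sigma=K^\alpha/\Omega$, for which
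$$\sigma p_{\lceil xK\rceil}\to x^{-\alpha},\qquad\tau(K)\sim\frac{K}{(\alpha-1)\sigma}.$$

Define the *index* of a prefix by $u_i(t)=g_i(A_i(t))/(\sigma^2p_i)$. It compares the cost of listing $i$, as measured by Lemma 2, with the chance of a hit on $i$. The index increases with age. From $e^x-1\ge x^2$ for $x\ge0$ and $g_i(a)\ge a$ we get
$$u_i\ge(A_i/\sigma)^2,\qquad u_i\ge A_i/(\sigma^2p_i). \tag{7}$$

**The distribution of indices.** For $u>0$ let $S_t(u)=\{i:u_i(t)>u\}$, and put
$$Z_t(u)=\frac\sigma K\sum_{i\in S_t(u)}p_i,\qquad Y_t(u)=\frac{\sigma^2}{K^2}\sum_{i\in S_t(u)}p_i^2 .$$
Let $a_i$ be the largest integer with $g_i(a_i)\le u\sigma^2p_i$. Then $i\in S_t(u)$ exactly when $A_i(t)>a_i$. By (7), $a_i\le\sigma\sqrt u$. For $t>\sigma\sqrt u$ the law of $S_t(u)$ therefore does not depend on $t$, and
$$\frac1{1+u\sigma^2p_i^2}\le\mathbb P\big(i\in S_t(u)\big)=(1-p_i)^{a_i}\le\frac{1}{(1-p_i)(1+u\sigma^2p_i^2)} .$$
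Dominated convergence gives $\mathbb EY_t(u)=O(1/K)$ and $\mathbb EZ_t(u)\to z(u)$, where
$$z(u)=\int_0^\infty\frac{x^{-\alpha}\,dx}{1+ux^{-2\alpha}}=I\,u^{-\frac{\alpha-1}{2\alpha}},\qquad I=\frac{\pi}{2\alpha\cos\frac{\pi}{2\alpha}} .$$

For $i\ne j$, events of the form $\{A_i>a\}$ and $\{A_j>a'\}$ have nonpositive covariance, because $1-p_i-p_j\le(1-p_i)(1-p_j)$. Hence $\operatorname{Var}Z_t(u)\le\mathbb EY_t(u)$, and
$$Z_t(u)\to z(u)\ \text{ in }L^2,\qquad Y_t(u)\to0\ \text{ in }L^1. \tag{8}$$

**The cost of a route.** By the definition of the index,
$$W_t=\sigma^2\int_0^\infty\sum_{l:\,i_l\in S_t(u)}p_{i_l}w_l\,du .$$
Let $x$ be the total popularity of the listed members of $S_t(u)$. Each $w_l$ is at least $\mu_t$ plus the popularity of those members listed after $i_l$. The inner sum is therefore at least
$$\mu_tx+\frac12\Big(x^2-\sum_{i\in S_t(u)}p_i^2\Big).$$
Moreover $\mu_t+x\ge\sum_{i\in S_t(u)}p_i$. With $\nu_t=\sigma\mu_t/K$, it follows that
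$$\frac{W_t}{K^2}\ge\frac12\int_0^\infty\big(Z_t(u)^2-\nu_t^2-Y_t(u)\big)^+du. \tag{9}$$

Replacing $Z_t$ and $Y_t$ by their limits leads to the function
$$F(\nu)=\frac12\int_0^\infty\big(z(u)^2-\nu^2\big)^+du=\frac12\Big(\frac{\nu_*}{\nu}\Big)^{2/(\alpha-1)},\qquad\nu_*=(\alpha-1)^{(\alpha-1)/2}I^\alpha .$$
Let $F_H$ be the same integral restricted to $[1/H,H]$. The integrand of (9) falls short of that of $F(\nu_t)$ by at most $\min\{z^2,|Z_t^2-z^2|+Y_t\}$. So (8) and bounded convergence give
$$\mathbb EW_t/K^2\ge\mathbb EF_H(\nu_t)-o(1),$$
uniformly in $t>\sigma\sqrt H$, the cache sizes and the routing. By Lemma 2, the long-run average of $\mathbb EF_H(\nu_t)$ is at most $\frac12+o(1)$.

The function $F$ is convex, so $F(\nu)\ge\frac12-\lambda(\nu-\nu_*)$ with $\lambda=-F'(\nu_*)>0$. The functions $F_H$ are continuous and nonnegative, and they increase to $F$. The set of $\nu\ge0$ where the tangent is nonnegative is compact. Hence for any $\delta>0$ some $H$ satisfies
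$$F_H(\nu)\ge\tfrac12-\lambda(\nu-\nu_*)-\delta\qquad\text{for all }\nu\ge0 .$$
The long-run average of $\mathbb E\nu_t$ is thus at least $\nu_*-\delta/\lambda-o(1)$. As $\delta$ is arbitrary,
$$m_{\rm opt}\ge(\nu_*-o(1))\,K/\sigma. \tag{10}$$

### 4.3 Attaining the Bound

Now let all caches have one entry, so that $M\ge K^2/2$. Fix $U$ with $z(U)>\nu_*$, or equivalently $F(z(U))<1/2$. We construct a routing with
$$m\le(z(U)+o(1))\,K/\sigma. \tag{11}$$
It lists the prefixes of index at most $U$, roughly in order of index, and gives each just enough copies to survive.

We will use one estimate repeatedly. In a fixed interval of at most $x\sigma$ references, the number of distinct prefixes has mean at most $\sum_i\min(1,x\sigma p_i)$. By negative correlation, its variance is at most its mean. So there is a constant $C_0$, depending only on the popularity, such that for each fixed $x$ this number is at most $C_0x^{1/\alpha}K$ with probability tending to 1.

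Choose $0<\varepsilon<\min(1,\sqrt U)$ such that
$$(1+\varepsilon)F(z(U))+2C_0^2(3\varepsilon)^{2/\alpha}<\tfrac12, \tag{12}$$
and put $d=\lceil C_0(3\varepsilon)^{1/\alpha}K\rceil$. Choose thresholds $\varepsilon^2=\theta_0<\dots<\theta_J=U$ with $z(\theta_{j-1})\le(1+\varepsilon)z(\theta_j)$. A further constant $0<\eta\le\varepsilon$ will be fixed below. Constants in $O(\cdot)$ do not depend on $\eta$ or $K$.

Set aside $d(d+1)/2$ *backup* caches. They come last on every route and simulate an LRU cache of size $d$, as in Section 4.1. The others are the *main* caches. Until the final step, "copy" and "miss" refer to the main caches only.

**Classes and quotas.** A prefix is in class 0 if its age is at most $\varepsilon\sigma$ and it is among the $d$ most recent prefixes. It is in class $j\ge1$ if its age exceeds $\varepsilon\sigma$ and its index lies in $(\theta_{j-1},\theta_j]$. By (7):

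- an age above $\varepsilon\sigma$ forces an index above $\theta_0$;
- every classified prefix has age at most $\sigma\sqrt U$;
- only the $O(K)$ prefixes with $p_i\ge\varepsilon/(U\sigma)$ can enter a class $j\ge1$.

For these $O(K)$ prefixes, let $\zeta_i(a)=z(\theta_{j-1})$ if age $a$ puts $i$ in class $j\ge1$, and $\zeta_i(a)=0$ otherwise. Put
$$f_i(a)=\Big\lceil1+3J\eta z(\theta_0)K+\frac K\sigma\sum_{a'\ge a}\zeta_i(a')\Big\rceil .$$
For all other prefixes put $f_i=0$. The *quota* of $i$ is
$$B_i(t)=f_i(A_i(t))+d\cdot\mathbf 1\{i\text{ is in class }0\}.$$
It does not increase between references to $i$, and it is bounded by some $B=O(K)$. At any time only $O(K)$ quotas are positive.

**The routes.** The first reference visits, and fills, all main caches. At a later time $t$, let $N_i(t)$ be the number of copies of $i$. Call $\min(N_i,B_i)$ of them *regular* and the rest *surplus*. The route visits, in order:

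1. the surplus copies of $r_{t-1}$;
2. one regular copy of each classified prefix that has a copy, by increasing class, with the most recent first within class 0;
3. all other surplus copies.

Part 1 ensures that $N_i(t)\le B$ for $i\ne r_{t-1}$. A miss at time $t$ overwrites all surplus copies, leaving $N_i(t+1)\le B_i(t)$ for $i\ne r_t$. New prefixes enter only on misses, so only $O(K)$ distinct prefixes are stored at any time. The conditional miss probability is therefore always at least a constant times $K/\sigma$.

**A typical stretch.** Cut time into *cells* of $\lfloor\eta\sigma\rfloor$ references. Consider a stretch of consecutive cells that starts after time $\sigma\sqrt U$, with more than $(J+1)\sigma\sqrt U$ references between its first and last cells. The number of cells can be taken independent of $K$. We claim that the following hold throughout the stretch with probability tending to 1, uniformly in its position.

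- **(a)** Each cell contains a miss and at most $C_0\eta^{1/\alpha}K$ distinct prefixes.
- **(b)** Each interval of at most $\varepsilon\sigma$ references contains at most $d$ distinct prefixes.
- **(c)** For each $j$, each cell contains $(\eta z(\theta_j)+o(1))K$ references with $r_t\in S_t(\theta_j)$. Hence an interval of length $a$ contains at most $(K/\sigma)\,a\,z(\theta_j)+3\eta z(\theta_0)K$ of them.
- **(d)** At the start of each cell, $\sum_if_i(A_i)\le\big((1+\varepsilon)F(z(U))+O(\eta)\big)K^2$.

Claim (a) follows from the lower bound on the miss probability and the estimate on distinct prefixes. For (b), cover the interval by consecutive cells of total length at most $3\varepsilon\sigma$. For (c), the event $r_t\in S_t(\theta_j)$ has conditional probability $(K/\sigma)Z_t(\theta_j)$. Over a cell, the count differs from the sum of these probabilities by a martingale of variance $O(K)$, so (8) applies.

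For (d), the sum has $O(K)$ terms of size $O(K)$. They are nonincreasing functions of the ages, so their covariances are nonpositive and the variance is $O(K^3)$. The mean is at most
$$O(K+\eta K^2)+\frac K\sigma\sum_{i,a}\zeta_i(a)\big(1-(1-p_i)^a\big).$$
Under the scaling $i=xK$, $a=s\sigma$, the index tends to $u=x^{2\alpha}(e^{sx^{-\alpha}}-1)$. The summands are bounded and vanish outside a bounded region. So the second term, divided by $(1+\varepsilon)K^2$, has limit superior at most
$$\iint_{u\le U}z(u)\big(1-e^{-sx^{-\alpha}}\big)\,ds\,dx=\int_0^Uz(u)\int_0^\infty\frac{ux^{-3\alpha}\,dx}{(1+ux^{-2\alpha})^2}\,du .$$
The inner integral is $-uz'(u)$, and integration by parts gives $F(z(U))$. Chebyshev's inequality now proves (d). We assume (a)–(d) in the next two steps.

**A referenced prefix receives its quota.** Let $t$ lie in the stretch, after its first cell, and let $t_0$ be the start of the preceding cell. That cell contains a miss, so a prefix not referenced in $[t_0,t)$ has $N_i(t)\le B_i(t_0)$. There are $O(\eta^{1/\alpha}K)$ other prefixes, and each except $r_{t-1}$ has at most $B$ copies. Therefore
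$$\sum_{i\ne r_{t-1}}N_i(t)\le\big((1+\varepsilon)F(z(U))+O(\eta^{1/\alpha})\big)K^2+d^2 .$$
There are at least $K^2/2-d^2$ main caches, and all those not counted here hold $r_{t-1}$. By (12), we can fix $\eta$ so small that they number at least a positive multiple of $K^2$. For large $K$ this exceeds $B$.

**No classified prefix runs out of copies.** Say that $i$ is *spent* at a step if its copy in part 2 of the route is overwritten. For $i\ne r_t$,
$$N_i(t+1)\ge\min\big(N_i(t),B_i(t)\big)-\mathbf 1\{i\text{ is spent at }t\}.$$
Let $T_0$ be the start of the second cell, and suppose the last reference to $i$ before $t$ was at $t_1\ge T_0$. Since $i$ then received its quota, iteration gives
$$N_i(t)\ge\min_{t_1<s\le t}\big(B_i(s)-\#\{\text{steps in }[s,t)\text{ at which }i\text{ is spent}\}\big). \tag{13}$$

First consider class 0, by induction on time. While $i$ is in class 0, so are all more recent prefixes, and by induction they have copies. Thus $i$ is spent only by a reference that increases its depth. This happens at most $d-1$ times before any time at which $i$ is still in class 0, so (13) shows that it keeps a copy. Over its whole stay in class 0 it is spent at most $d$ times. By (b), from time $T_0+\sigma\sqrt U$ on, class 0 consists of all prefixes of age at most $\varepsilon\sigma$, and all of them have copies.

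Next let $j\ge1$, and suppose that all prefixes in classes below $j$ have copies from time $T_0+j\sigma\sqrt U$ on. Let $i$ be in class $j$ at a time $t\ge T_0+(j+1)\sigma\sqrt U$. The hypothesis has then held since the last reference to $i$, and $i$ has moved through the classes in increasing order. While it is in a class $j'$ with $1\le j'\le j$, only references of index above $\theta_{j'-1}$ can spend it. By (c), the number of times it is spent in $[s,t)$ is at most
$$d\cdot\mathbf 1\{i\text{ is in class 0 at }s\}+\frac K\sigma\sum_{a\ge A_i(s)}\zeta_i(a)+3J\eta z(\theta_0)K<B_i(s).$$
So $i$ has a copy, by (13). This completes the induction on $j$.

**The miss rate.** In the last cell of a typical stretch, every reference of index at most $U$ hits. By (c), that cell has at most $(\eta z(U)+o(1))K$ misses.

The backup caches control the atypical case. By (4), the number of misses of the whole network in a cell never exceeds $d$ plus twice the number of references of rank above $d/2$. This bound has second moment $O(K^2)$. By the Cauchy–Schwarz inequality, atypical stretches add only $o(K)$ to the expected number of misses per cell. This proves (11).

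Letting $z(U)$ decrease to $\nu_*$ and combining with (10), we conclude:

**Theorem 4.** *Let $p_i\sim\Omega i^{-\alpha}$ with $\alpha>1$. Under Assumptions 1 and 2, as $K\to\infty$ and uniformly over the cache sizes,*
$$m_{\rm opt}\ge(\kappa_\alpha-o(1))\,\tau(K),\qquad\kappa_\alpha=(\alpha-1)^{(\alpha+1)/2}\left(\frac{\pi}{2\alpha\cos\frac{\pi}{2\alpha}}\right)^{\alpha}.$$
*For one-entry caches, $m_{\rm opt}\sim\kappa_\alpha\tau(K)$. The routing that achieves this uses the popularity and the cache contents.*

For example, $\kappa_2=\pi^2/8$.

## 5 Related Work

Coras et al. [1] studied a single map-cache, and their remarks on splitting and signaling prompted our question. For one LRU cache of size $K$ and a Zipf tail, Jelenković [5] proved that the miss rate is asymptotic to $(1-1/\alpha)\Gamma(1-1/\alpha)^\alpha\,\tau(K)$. At $\alpha=2$ his constant is $\pi/2$. Theorem 4 gives the corresponding constant for the best blind network.

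Che et al. [6] described an LRU cache in a hierarchy as a low-pass filter, and Bianchi et al. [7] developed a renewal approximation for cascades. The closest earlier law for adding capacities is due to Gallo et al. [8]. Treating every miss stream as independent references, they found that a line of large random-replacement caches acts like one cache of size $(\sum_vk_v^\alpha)^{1/\alpha}$. These works approximate given networks. We treat exact LRU dynamics and optimize over all blind routings, and the resulting exponent 2 does not depend on $\alpha$. We know of no earlier bounds for this optimization problem.

Ji et al. [9] analyzed a fixed number of large LRU caches with Zipf requests assigned by hashing the object. With hash weights proportional to the sizes, their formula gives an effective size of $\sum_vk_v$. Theorem 2 shows how much of this pooling is lost when the route cannot depend on the object. Laoutaris et al. [10] improved hierarchies by changing which caches keep a copy. Such rules let a cache be queried without storing the reply, which Assumption 1 excludes.

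Several of our tools have precedents. Making routes intersect through finite geometries or random choices is the idea behind quorum systems [11, 12] and distributed match-making [13]. The staircase of Section 4.1 is the fixed point of Bulgarian solitaire [14], with each miss acting as one move. Ordering prefixes by a ratio of cost to benefit follows Smith's rule in scheduling [15].

## 6 Conclusions

We asked how much cache a site can build by splitting and cascading LRU caches that store every reply, without routing by destination. For independent GZipf references, the effective size is the square root of the sum of the squared sizes, up to constant factors. The limit arises because a lookup wears out the entries it passes, and random skipping suffices to reach it.

The constants in Theorems 1 and 2 are not optimized, and we have not evaluated the skipping cascade on packet traces. The exact Zipf constant for caches of a fixed size $k\ge2$ remains open.
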